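\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,framed,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\D}{\mathcal{D}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Dhat}{\widehat{\mathcal{D}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\RL}{\mathtt{RL}}
\newcommand{\PCond}{\mathtt{PCond}}
\newcommand{\Samp}{\mathtt{Samp}}
\newcommand{\Reject}{\mathsf{Reject}}
\newcommand{\eps}{\varepsilon}

\title{Verifying Label-Invariant Properties With Conditional Oracles:\\ A Short Proof By Forecasting}
\author{Claude}
\date{Autonomous unpublished manuscript}

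\begin{document}
\maketitle

\begin{abstract}
Biswas, Bun, Canonne and Sivakumar (ITCS 2026) showed that every label-invariant property of distributions on $N$ points can be tolerantly verified with polylogarithmically many samples and pairwise conditional queries, $\widetilde O(\sqrt N)$ communication, and $\widetilde O(\log N)$ rounds.

We give a short, self-contained proof of their theorem. The verifier reveals its samples one digit at a time and asks the prover to forecast each digit. It also generates a second list of points by following the prover's forecasts. The first list keeps the prover from overstating probabilities on average, the second keeps it from understating them, and pairwise queries tie the lists together. Soundness then comes down to the inequality $r+1/r\ge 2$. The same proof gives better bounds: three messages suffice for $\widetilde O(\sqrt N)$ communication, and with $O(\log N)$ rounds the communication is polylogarithmic.
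\end{abstract}

\tableofcontents

\section{Introduction}

A distribution tester~\cite{BFRSW00} sees samples from an unknown distribution $\D$ on $N$ points, and must tell whether $\D$ is close to a given property or far from it. Many natural properties, such as being uniform or having high entropy, depend only on the multiset of probabilities of $\D$. These \emph{label-invariant} properties are expensive to test. Uniformity needs $\Omega(\sqrt N)$ samples~\cite{Pan08}, and estimating the distance to uniformity needs $\Omega(N/\log N)$~\cite{VV17}.

Chiesa and Gur~\cite{CG18} proposed letting the tester consult a prover who knows $\D$ but may lie. Herman and Rothblum~\cite{HR22,HR23} showed that $\widetilde O(\sqrt N)$ samples and bits of communication then suffice for every label-invariant property. No prover can bring the number of samples below $\Omega(\sqrt N)$, even for uniformity~\cite{CG18}, so further savings require stronger access to $\D$. Biswas, Bun, Canonne and Sivakumar~\cite{BBCS26} gave the verifier a \emph{pairwise conditional} ($\PCond$) oracle~\cite{CRS15}, which samples from $\D$ conditioned on two points of the verifier's choice. Their main theorem is that polylogarithmically many oracle calls now suffice, still with $\widetilde O(\sqrt N)$ communication.

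Their proof has several layers. It builds two protocols for the support size of a nearly flat distribution, each consisting of two tests. It combines these with a neighbourhood estimation procedure from~\cite{CRS15} and a sampler for neighbourhoods, in order to certify the probability of a single point. It then certifies one point at each relevant scale and compares fresh samples with those points. We know of no other proof, and we ask whether these layers are needed.

\begin{framed}
\noindent\emph{Can a $\PCond$ verifier check the probabilities of its own samples directly, without first certifying any reference point or support size?}
\end{framed}

\subsection{Our Results}

It can, by one protocol that works for all distributions and any number of rounds.

\begin{theorem}[Informal Version of Theorem~\ref{thm:main} and Corollary~\ref{cor:tolerant}]\label{thm:informal}
Let $\Pi$ be a label-invariant property over $[N]$, let $\tau_c<\tau_f$, and let $k\ge1$. There is a $k$-round interactive proof whose $\PCond$ verifier accepts distributions $\tau_c$-close to $\Pi$ and rejects those $\tau_f$-far from $\Pi$. Up to factors polynomial in $1/(\tau_f-\tau_c)$, it has
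\begin{enumerate}[nosep]
\item \textbf{Sample and Query Complexity:} $\widetilde O(\log N)$;
\item \textbf{Communication Complexity:} $O(kN^{1/k}\log^2N)$ bits.
\end{enumerate}
\end{theorem}

The case $k=2$ gives the main theorem of~\cite{BBCS26} in both of its forms, tolerant verification (their Theorem~1.2) and verified histograms (their Theorem~5.3). Table~\ref{tab:comparison} compares the bounds. Its last two rows answer two questions from~\cite[Section~6]{BBCS26} in the $\PCond$ model: the number of rounds can be an absolute constant, and the communication can be far below $\sqrt N$.

\begin{table}[ht]
\centering
\begin{tabular}{llccc}
\toprule
 & Oracle & Samples and Queries & Communication & Messages\\
\midrule
\cite{HR22,HR23} & $\Samp$ & $\widetilde O(\sqrt N)$ & $\widetilde O(\sqrt N)$ & $2$\\
\cite{BBCS26} & $\PCond$ & $\widetilde O(\log^4N)$ & $\widetilde O(\sqrt N)$ & $\widetilde O(\log N)$\\
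Here, $k=2$ & $\PCond$ & $\widetilde O(\log N)$ & $\widetilde O(\sqrt N)$ & $3$\\
Here, $k=\lceil\log_2N\rceil$ & $\PCond$ & $\widetilde O(\log N)$ & $O(\log^3N)$ & $O(\log N)$\\
\bottomrule
\end{tabular}
\caption{Verifying an arbitrary label-invariant property when $\tau_f-\tau_c$ is constant.}
\label{tab:comparison}
\end{table}

The proof uses only the inequalities of Markov, Hoeffding and Cauchy--Schwarz, and basic facts about total variation distance. We neither use nor reprove the auxiliary protocols of~\cite{BBCS26}. That paper also shows that testing without a prover can require $\Omega(N^{1/3})$ oracle calls. This plays no part in our argument, but Appendix~\ref{app:lower} proves it so that both sides of the separation are in one place.

\subsection{Technical Overview}

\paragraph{Tagged Samples:} As in~\cite{HR22,HR23,BBCS26}, it is enough to obtain a few samples $x_i$ from $\D$ with \emph{tags} $p_i$ that approximate $\D[x_i]$ for most $i$. A $\PCond$ oracle can check the ratio of two similar tags. The obstacle, identified in~\cite{BBCS26}, is a prover who ``slides'' all tags by a common factor and so preserves every ratio.

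\paragraph{Forecasts Prevent Overstating:} Write domain elements with $k$ digits. The verifier reveals a sample $x$ digit by digit, and before each digit the prover announces a probability distribution for it. The tag $p$ is the product of the probabilities given to the digits that occurred. Any deterministic strategy defines tags that sum to $1$ over the domain, so the ratio $r=p/\D[x]$ has $\E[r]\le1$.

\paragraph{Following The Forecasts Prevents Understating:} The verifier also builds a point $y$ by drawing each digit from the prover's forecast. Its tag $q$, defined in the same way, is exactly the probability of arriving at $y$. So the ratio $s=\D[y]/q$ has $\E[s]\le1$.

\paragraph{Pairwise Queries Link The Two Bounds:} The verifier collects equally many points of each kind and pairs points $x$ and $y$ that have nearly equal tags. If the prover is honest, both lists are essentially samples from $\D$, so almost every point finds a partner. The verifier checks with $\PCond$ that $y$ is not noticeably lighter than $x$, which says that $s$ is roughly at least $1/r$. Now both $r$ and $1/r$ have average at most about $1$. Since $r+1/r=2+(r-1)^2/r$, most ratios $r$ are close to $1$.

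To turn these averages into a statement about one execution, we apply Markov's inequality to the product of $(1+r)(1+s)/4$ over all the points. Adding $1$ to each ratio limits what the prover can gain from the few unpaired points.

\subsection{Other Related Work}

\paragraph{Interactive Proofs for Distribution Testing:} The reduction to tagged samples with small average relative error is due to Herman and Rothblum~\cite{HR22,HR23}. The idea of catching false tags by bounding the averages of both a quantity and its reciprocal appears in~\cite{HR23}, where the bounds cost $\widetilde O(\sqrt N)$ samples. Comparing a sample with a point of the same claimed bucket is the last step of~\cite{BBCS26}. In~\cite{HR25}, a hash tree of subtree masses commits a computationally bounded prover to a distribution that the verifier can evaluate and sample. We use a similar tree without any commitment, so our prover may describe a different distribution for every point. Other recent work treats public coins~\cite{Her24}, privacy~\cite{DDTZ26}, and proofs of farness~\cite{CPSTY26}, all with ordinary samples.

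\paragraph{Set Size Protocols and Betting:} Our two kinds of points play the roles of the set upper bound protocol, which uses a secret sample~\cite{For87,AH91}, and of the set lower bound protocol~\cite{GS86}. Haitner, Mahmoody and Xiao~\cite{HMX10} use set size protocols to verify histograms of efficiently samplable distributions. Descending a tree in proportion to claimed weights is a known technique in public-coin emulation (see~\cite{GL16}), and our bound $\E[s]\le1$ is a form of the soundness condition of Holenstein and K\"unzler~\cite{HK13}. The bound $\E[r]\le1$ is the classical fact that a gambler facing fair odds has no expected gain~\cite{Vil39,Kel56}.

\paragraph{Testing With Conditional Oracles:} Conditional sampling was introduced in~\cite{CFGM13,CRS15}. Our pairing and comparison steps resemble the $\PCond$ identity tester of~\cite{CRS15}, which compares samples from $\D$ with samples from a known reference distribution. Our contribution is to show that, for label-invariant properties, an untrusted prover's forecasts can replace the reference distribution.

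\section{Preliminaries}

\paragraph{General Notation} Let $N\ge2$. We write $\Delta([N])$ for the set of distributions on $[N]=\{1,\dots,N\}$, $\D[x]$ for the mass of $x$, and $\TV$ for total variation distance. For a property $\Pi\subseteq\Delta([N])$, let $\TV(\D,\Pi)=\inf_{\D'\in\Pi}\TV(\D,\D')$.

\begin{definition}[Relabelling]
A \emph{relabelling} of a distribution is obtained by permuting its domain. A property is \emph{label-invariant} if it contains all relabellings of its members. The distance $\RL(\D,\D')$ is the least total variation distance between a relabelling of $\D$ and $\D'$.
\end{definition}

\begin{definition}[Buckets and Histograms]
For $\eta\in(0,1)$, bucket $0$ is the interval $[0,\eta/N]$, and bucket $\ell\ge1$ is $\bigl(\eta(1+\eta)^{\ell-1}/N,\ \eta(1+\eta)^{\ell}/N\bigr]$. The first $L=1+\lceil\log_{1+\eta}(N/\eta)\rceil$ buckets cover $[0,1]$. The \emph{$(N,\eta)$-histogram} of $\D$ is the distribution of the bucket of $\D[x]$ for $x\sim\D$. The histogram of a list of numbers in $[0,1]$ is the distribution of the bucket of a uniformly random entry.
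\end{definition}

The histogram of any $\D\in\Delta([N])$ gives bucket $0$ mass at most $\eta$. Two numbers in the same nonzero bucket are within a factor $1+\eta$ of each other.

\paragraph{Oracle Access and Proof Systems} The verifier may draw independent samples from $\D$. It may also query $\PCond(\{x,y\})$ for distinct $x,y$, which returns $y$ with probability $\D[y]/(\D[x]+\D[y])$ and $x$ otherwise. The oracle reports failure if both masses are zero, which never happens in our protocol. The prover knows $\D$ and is computationally unbounded, but sees only the messages sent to it. A $k$-round protocol has $k$ prover messages.

\subsection{Useful Tools}

Both tools are standard in substance. The second is a version of the relation between relabelling distance and relative earthmover distance~\cite{VV17,GR20}.

\begin{lemma}[Empirical Distributions]\label{lem:empirical}
With probability at least $19/20$, the empirical distribution of $m\ge100L/\eta^2$ independent draws from a distribution $h$ on $L$ outcomes is within total variation distance $\eta$ of $h$.
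\end{lemma}
\begin{proof}
The frequency of outcome $\ell$ has variance at most $h[\ell]/m$. So the expected distance is at most $\frac12\sum_\ell\sqrt{h[\ell]/m}\le\frac12\sqrt{L/m}\le\eta/20$. Apply Markov's inequality.
\end{proof}

Call points $x_1,\dots,x_m$ in the support of $\D$ \emph{representative} if the histogram of the list $\D[x_1],\dots,\D[x_m]$ is within total variation distance $\eta$ of the histogram of $\D$.

\begin{lemma}[From Tags To A Distribution]\label{lem:tags}
From any $p_1,\dots,p_m\in(0,1]$ one can construct $\Dhat\in\Delta([N])$ such that, for every $\D\in\Delta([N])$ and all representative $x_1,\dots,x_m$,
\[
\RL(\D,\Dhat)\le3\eta+\frac2m\sum_{i=1}^m\frac{|p_i-\D[x_i]|}{p_i+\D[x_i]}.
\]
\end{lemma}
\begin{proof}
Let $u_a$ be the uniform density on $[0,a)$, so that $\TV(u_a,u_b)=|a-b|/\max(a,b)$. For $x\sim\D$ and $i$ uniform in $[m]$, define the densities $f=\E[u_{\D[x]}]$ and $\hat f=\E[u_{p_i}]$. Note that $f(t)$ is the number of points of mass greater than $t$.

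For a density $g$ on $[0,1]$, let $R(g)$ be the distribution of $\min(N,\lceil\xi\rceil)$, where $(t,\xi)$ is uniform in the region $0<\xi\le g(t)$. Set $\Dhat=R(\hat f)$. The mass of $j$ under $R(f)$ is the length of $\{t:f(t)\ge j\}$, which is the $j$th largest mass of $\D$. Hence $R(f)$ is a relabelling of $\D$. The uniform distributions on the regions under $f$ and $\hat f$ are at distance $\TV(f,\hat f)$, and applying a map cannot increase distance. By convexity and the triangle inequality, every coupling of $x$ and $i$ therefore satisfies
\[
\RL(\D,\Dhat)\le\TV(f,\hat f)\le\E\bigl[\TV(u_{\D[x]},u_{\D[x_i]})\bigr]+\E\bigl[\TV(u_{\D[x_i]},u_{p_i})\bigr].
\]
As the points are representative, some coupling puts $\D[x]$ and $\D[x_i]$ in the same nonzero bucket with probability at least $1-2\eta$. The first term is then at most $3\eta$. For the second, use $\max(a,b)\ge(a+b)/2$.
\end{proof}

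\section{Tagging Points By Forecasts}\label{sec:forecast}

Fix a rooted tree whose leaves are the elements of $[N]$, all at depth $k$, and whose nodes have at most $b=\lceil N^{1/k}\rceil$ children each. The prefixes of the $k$-digit base-$b$ expansions of $0,\dots,N-1$ form such a tree. A \emph{forecast} at a node is a probability distribution on its children that gives each child positive probability.

\begin{framed}
\begin{center}\textbf{The Forecasting Protocol}\end{center}
\begin{enumerate}
\item The verifier privately draws $x_1,\dots,x_m\sim\D$. It places $m$ \emph{sample tokens} and $m$ \emph{free tokens} at the root.
\item Repeat $k$ times:
\begin{itemize}
\item \textbf{Prover $\to$ Verifier:} For each token, send a forecast at its current node. (A malformed forecast is read as uniform.)
\item \textbf{Verifier $\to$ Prover:} Move the $i$th sample token one step towards $x_i$. Move each free token to a child drawn independently from its forecast. Announce the moves, unless this is the last round.
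\end{itemize}
\item Let $y_i$ be the leaf reached by the $i$th free token. The \emph{tag} of a token is the product of the probabilities that its forecasts gave to its $k$ moves. Write $p_i$ for the tag of the $i$th sample token and $q_i$ for that of the $i$th free token.
\end{enumerate}
\end{framed}

\begin{lemma}[Forecasting Lemma]\label{lem:forecast}
Let $r_i=p_i/\D[x_i]$ and $s_i=\D[y_i]/q_i$. For every prover,
\[
\E\left[\prod_{i=1}^m\frac{(1+r_i)(1+s_i)}4\right]\le1.
\]
\end{lemma}
\begin{proof}
By averaging, we may assume that the prover is deterministic. For a child $w$ of $v$, let $\D[w\mid v]$ be the probability that $x\sim\D$ lies below $w$ given that it lies below $v$. If there is no mass below $v$, let $\D[\,\cdot\mid v]$ be uniform. These probabilities multiply to $\D[z]$ along the path to any leaf $z$. When a token moves from $v$ to $w$ under a forecast $F$, give it the factor
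\[
\frac{F[w]}{\D[w\mid v]}\ \text{ if it is a sample token},\qquad\quad\frac{\D[w\mid v]}{F[w]}\ \text{ if it is a free token}.
\]
Each $r_i$ and each $s_i$ is the product of the $k$ factors of its token.

Condition on all moves before some round. This fixes the forecasts of that round, and reveals about the samples only that each $x_i$ lies below its token. So the next $2m$ moves are independent, and each is distributed according to the denominator of its factor. The numerators sum to $1$ over $w$. Hence the $2m$ new factors are conditionally independent and have conditional mean at most $1$.

By induction on the rounds, for any fixed set $S$ of tokens, the product of all factors given to tokens in $S$ has mean at most $1$. Expanding the product in the lemma gives the average of these products over all $4^m$ sets $S$.
\end{proof}

\section{Interactive Proofs For Histograms And Label-Invariant Properties}

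\begin{framed}
\begin{center}\textbf{The Histogram Protocol}\end{center}
\textbf{Common Input:} $N$, an accuracy $\eps\in(0,1)$, and a number of rounds $k\ge1$.

\smallskip\noindent
\textbf{Parameters:} Set $\eta=(\eps/15)^2$, which determines the $L$ buckets, and
\[
m=\lceil100L/\eta^2\rceil,\qquad n=\lceil\ln(40m)/(2\eta^2)\rceil,\qquad M=\lceil N^2/\eta^2\rceil.
\]
A forecast is sent as a list of integers in $[M+N]$, which the verifier normalises.
\begin{enumerate}
\item \textbf{Forecast.} Run the Forecasting Protocol to get $(x_i,p_i)$ and $(y_i,q_i)$ for $i\in[m]$.
\item \textbf{Pair.} Match as many sample tokens $i$ as possible to distinct free tokens $j$ such that $p_i$ and $q_j$ lie in the same nonzero bucket. Output $\Reject$ if there are fewer than $(1-5\eta)m$ pairs.
\item \textbf{Compare.} For each pair $(i,j)$ with $x_i\ne y_j$, query $\PCond(\{x_i,y_j\})$ $n$ times. Output $\Reject$ if, for some pair, the fraction of answers equal to $y_j$ is below $\frac12-2\eta$.
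\item \textbf{Output} the distribution $\Dhat$ that Lemma~\ref{lem:tags} constructs from $p_1,\dots,p_m$.
\end{enumerate}
\end{framed}

\begin{theorem}[Verified Learning Up To Relabelling]\label{thm:main}
For every $\D\in\Delta([N])$, the Histogram Protocol satisfies the following.
\begin{enumerate}
\item \textbf{Completeness:} There is an honest prover with whom the verifier outputs a $\Dhat$ satisfying $\RL(\D,\Dhat)\le\eps$ with probability at least $3/4$.
\item \textbf{Soundness:} For every prover, the verifier outputs a $\Dhat$ satisfying $\RL(\D,\Dhat)>\eps$ with probability at most $3/20$.
\end{enumerate}
The verifier uses $O(\eps^{-6}\log(N/\eps))$ samples and $\widetilde O(\eps^{-10}\log N)$ queries. The parties exchange $O(kN^{1/k}\eps^{-6}\log^2(N/\eps))$ bits in $2k-1$ messages.
\end{theorem}

\begin{proof}
Note that $\eta<1/225$. Whatever the prover does, each of the following events fails with probability at most $1/20$.
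\begin{enumerate}[label=(E\arabic*)]
\item Every fraction computed in Step~3 is within $\eta$ of $\D[y_j]/(\D[x_i]+\D[y_j])$. By Hoeffding's inequality and a union bound, this fails with probability at most $2me^{-2n\eta^2}\le1/20$.
\item The points $x_1,\dots,x_m$ are representative. This is Lemma~\ref{lem:empirical}.
\item The product in Lemma~\ref{lem:forecast} is at most $20$. This is Markov's inequality.
\end{enumerate}

\noindent\textbf{Completeness:} The honest prover rounds $\D$. It gives each $z\in[N]$ the weight $W_z=\lfloor M\D[z]\rfloor+1$ and sets $\Q[z]=W_z/W$, where $W=\sum_zW_z\in(M,M+N]$. Since $|W_z-W\D[z]|\le N$,
\begin{equation}\label{eq:round}
|\Q[z]-\D[z]|\le N/M\le\eta^2/N\qquad\text{for all }z.
\end{equation}
As its forecast at a node, it sends the total weight below each child. Then $p_i=\Q[x_i]$, $q_j=\Q[y_j]$, and the $y_j$ are independent samples from $\Q$.

The bucket of each $q_j$ is distributed as the histogram of $\Q$. The distribution of the bucket of each $p_i$ is within $\TV(\D,\Q)\le\eta$ of this. Let $\alpha$ and $\beta$ be the histograms of the lists $(p_i)$ and $(q_j)$. Two applications of Lemma~\ref{lem:empirical} show that, with probability at least $9/10$, we have $\TV(\alpha,\beta)\le3\eta$ and $\beta[0]\le2\eta$. Step~2 then passes, because the number of pairs is
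\[
m\sum_{\ell\ge1}\min(\alpha[\ell],\beta[\ell])\ge m\bigl(1-\TV(\alpha,\beta)-\beta[0]\bigr)\ge(1-5\eta)m.
\]
A paired point $z$ has $\Q[z]>\eta/N$, so \eqref{eq:round} gives $|\D[z]-\Q[z]|\le\eta\Q[z]$. Every pair therefore has $\D[y_j]/\D[x_i]\ge(1-\eta)/(1+\eta)^2\ge1-3\eta$. A query returns $y_j$ with probability at least $\frac{1-3\eta}{2-3\eta}\ge\frac12-\eta$, so Step~3 passes under (E1).

We show next that any output is accurate under (E1)--(E3). This gives soundness error at most $3/20$, and completeness error at most $1/10+3/20=1/4$.

\medskip\noindent\textbf{Soundness:} Fix any prover, and an execution in which (E1)--(E3) hold and the verifier does not reject. Renumber the free tokens so that every pair has the form $(i,i)$; this does not change the product in (E3). Let
\[
\delta_i=\frac{|r_i-1|}{r_i+1}=\frac{|p_i-\D[x_i]|}{p_i+\D[x_i]}<1.
\]
If $i$ is paired, Step~3 and (E1) give $\D[y_i]/(\D[x_i]+\D[y_i])\ge\frac12-3\eta$, which also holds when $x_i=y_i$. As $p_i$ and $q_i$ share a nonzero bucket,
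\[
r_is_i=\frac{p_i}{q_i}\cdot\frac{\D[y_i]}{\D[x_i]}\ge\frac1{1+\eta}\cdot\frac{1-6\eta}{1+6\eta}\ge1-13\eta\ge e^{-14\eta}.
\]
It follows that
\[
\frac{(1+r_i)(1+s_i)}4\ge e^{-14\eta}\,\frac{(1+r_i)(1+1/r_i)}4=\frac{e^{-14\eta}}{1-\delta_i^2}\ge e^{\delta_i^2-14\eta}.
\]
For each of the at most $5\eta m$ unpaired indices, $(1+r_i)(1+s_i)/4\ge1/4\ge e^{\delta_i^2-3}$. Multiplying these bounds over all $i$ and using (E3), we get
\[
\sum_{i=1}^m\delta_i^2\le\ln20+14\eta m+15\eta m\le30\eta m.
\]
By Cauchy--Schwarz, the average of the $\delta_i$ is at most $\sqrt{30\eta}$. Now (E2) and Lemma~\ref{lem:tags} give
\[
\RL(\D,\Dhat)\le3\eta+2\sqrt{30\eta}\le15\sqrt\eta=\eps.
\]

\noindent\textbf{Complexity:} The verifier draws $m=O(\eta^{-3}\log(N/\eta))$ samples and makes at most $mn=O(\eta^{-2}m\log m)$ queries. Each round carries $2m$ forecasts and at most $2m$ moves. Each of these takes $O(N^{1/k}\log(N/\eta))$ bits.
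\end{proof}

\subsection{Succinct Histograms And Tolerant Verification}

We now deduce the two forms of the main theorem of~\cite{BBCS26}. As in the proof given there, the distance from $\D$ to a histogram means the distance to the nearest distribution with that histogram.

\begin{corollary}[Verified Histograms]\label{cor:hist}
For all $\tau,\tau'\in(0,1)$ there is a protocol in which the verifier rejects or outputs an $(N,\tau)$-histogram $h$. With the honest prover, it outputs an $h$ satisfying $\RL(\D,h)\le0.1\tau'$ with probability at least $2/3$. With any prover, it outputs an $h$ satisfying $\RL(\D,h)\ge\tau'$ with probability at most $1/3$. The costs are those of Theorem~\ref{thm:main} with $\eps=0.1\tau'$.
\end{corollary}
\begin{proof}
Output the $(N,\tau)$-histogram $h$ of $\Dhat$. By definition, $\RL(\D,h)\le\RL(\D,\Dhat)$.
\end{proof}

\begin{corollary}[Tolerant Verification]\label{cor:tolerant}
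Let $\Pi\subseteq\Delta([N])$ be label-invariant and let $0\le\tau_c<\tau_f\le1$. There is a protocol with the following guarantees. If $\TV(\D,\Pi)\le\tau_c$, the verifier accepts the honest prover with probability at least $2/3$. If $\TV(\D,\Pi)\ge\tau_f$, it rejects every prover with probability at least $2/3$. The costs are those of Theorem~\ref{thm:main} with $\eps=(\tau_f-\tau_c)/3$.
\end{corollary}
\begin{proof}
Accept exactly when the Histogram Protocol outputs a $\Dhat$ with $\TV(\Dhat,\Pi)\le\tau_c+\eps$. Relabelling preserves the distance to $\Pi$, so $|\TV(\D,\Pi)-\TV(\Dhat,\Pi)|\le\RL(\D,\Dhat)$. Since $\tau_c+\eps<\tau_f-\eps$, the decision is correct whenever $\RL(\D,\Dhat)\le\eps$.
\end{proof}

\begin{remark}
The heading of~\cite[Theorem~5.3]{BBCS26} says ``public-coin'', although its statement imposes no such condition. In the sense of~\cite{CG18,Her24}, where the verifier sends only random strings, neither that protocol nor ours is public-coin, since both send messages that depend on samples. The verifier of~\cite{BBCS26} also hides a random permutation. Ours may publish each coin as it is tossed, and hides only the digits of its samples that it has not yet announced.
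\end{remark}

\section{Conclusion And Open Problems}

Asking for forecasts before a sample is revealed forces the prover's claims to be normalised. This rules out the sliding attack with no further oracle calls, and leaves only comparisons between points of nearly equal claimed mass. The argument leaves three questions unanswered.
\begin{enumerate}
\item Is polylogarithmic communication possible with polylogarithmically many queries and a constant number of rounds?
\item What is the optimal number of oracle calls? We chose parameters to keep the proof short, and did not optimise the exponent of $1/\eps$.
\item Which properties that are not label-invariant can be verified with polylogarithmic query complexity and communication?
\end{enumerate}

\begin{thebibliography}{BFRSW00}\small
\bibitem[AH91]{AH91} W.~Aiello and J.~H\aa stad. Statistical zero-knowledge languages can be recognized in two rounds. \emph{J. Comput. Syst. Sci.}, 42(3), 1991.
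\bibitem[BBCS26]{BBCS26} A.~Biswas, M.~Bun, C.~L.~Canonne, and S.~Sivakumar. Interactive proofs for distribution testing with conditional oracles. \emph{ITCS}, 2026. Theorem numbers refer to the full version of November 2025; see ECCC TR25-198.
\bibitem[BFRSW00]{BFRSW00} T.~Batu, L.~Fortnow, R.~Rubinfeld, W.~D.~Smith, and P.~White. Testing that distributions are close. \emph{FOCS}, 2000.
\bibitem[CFGM13]{CFGM13} S.~Chakraborty, E.~Fischer, Y.~Goldhirsh, and A.~Matsliah. On the power of conditional samples in distribution testing. \emph{ITCS}, 2013.
\bibitem[CG18]{CG18} A.~Chiesa and T.~Gur. Proofs of proximity for distribution testing. \emph{ITCS}, 2018.
\bibitem[CPSTY26]{CPSTY26} C.~Canonne, S.~Polgar, A.~V.~Singh, S.~A.~Thyagarajan, and J.~Q.~Yang. Verification of statistical properties: Redefining the possible. arXiv:2611.26951, 2026.
\bibitem[CRS15]{CRS15} C.~L.~Canonne, D.~Ron, and R.~A.~Servedio. Testing probability distributions using conditional samples. \emph{SIAM J. Comput.}, 44(3), 2015.
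\bibitem[DDTZ26]{DDTZ26} E.~Du, C.~Dwork, P.~Tankala, and L.~Zhang. Differentially private verification of distribution properties. arXiv:2604.10819, 2026.
\bibitem[For87]{For87} L.~Fortnow. The complexity of perfect zero-knowledge. \emph{STOC}, 1987.
\bibitem[GL16]{GL16} O.~Goldreich and M.~Leshkowitz. On emulating interactive proofs with public coins. Manuscript, 2016; revised 2019.
\bibitem[GR20]{GR20} O.~Goldreich and D.~Ron. On the relation between the relative earth mover distance and the variation distance (an exposition). In \emph{Computational Complexity and Property Testing}, Springer, 2020.
\bibitem[GS86]{GS86} S.~Goldwasser and M.~Sipser. Private coins versus public coins in interactive proof systems. \emph{STOC}, 1986.
\bibitem[Her24]{Her24} T.~Herman. Public coin interactive proofs for label-invariant distribution properties. \emph{RANDOM}, 2024.
\bibitem[HK13]{HK13} T.~Holenstein and R.~K\"unzler. A protocol for generating random elements with their probabilities. arXiv:1312.2483, 2013.
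\bibitem[HMX10]{HMX10} I.~Haitner, M.~Mahmoody, and D.~Xiao. A new sampling protocol and applications to basing cryptographic primitives on the hardness of NP. \emph{CCC}, 2010.
\bibitem[HR22]{HR22} T.~Herman and G.~N.~Rothblum. Verifying the unseen: Interactive proofs for label-invariant distribution properties. \emph{STOC}, 2022.
\bibitem[HR23]{HR23} T.~Herman and G.~N.~Rothblum. Doubly-efficient interactive proofs for distribution properties. \emph{FOCS}, 2023.
\bibitem[HR25]{HR25} T.~Herman and G.~N.~Rothblum. How to verify any (reasonable) distribution property: Computationally sound argument systems for distributions. \emph{ICLR}, 2025.
\bibitem[Kel56]{Kel56} J.~L.~Kelly, Jr. A new interpretation of information rate. \emph{Bell Syst. Tech. J.}, 35(4), 1956.
\bibitem[Pan08]{Pan08} L.~Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. \emph{IEEE Trans. Inf. Theory}, 54(10), 2008.
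\bibitem[Vil39]{Vil39} J.~Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.
\bibitem[VV17]{VV17} G.~Valiant and P.~Valiant. Estimating the unseen: Improved estimators for entropy and other properties. \emph{J. ACM}, 64(6), 2017. The lower bounds appear in the authors' \emph{STOC} 2011 and \emph{FOCS} 2011 papers.
\end{thebibliography}

\appendix
\section{The Lower Bound Without A Prover}\label{app:lower}

The hard instances and the idea of simulating the oracle are from~\cite[Section~3]{BBCS26}. We only replace their appeal to moment matching by the birthday bound.

\begin{theorem}[\cite{BBCS26}]
Let $K=\lfloor N^{2/3}\rfloor$, and let $\Pi$ be the label-invariant property of being uniform on some $K$ points. A $\PCond$ tester with no prover that distinguishes $\D\in\Pi$ from $\TV(\D,\Pi)>1/2$, with error at most $1/3$, makes $\Omega(N^{1/3})$ oracle calls.
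\end{theorem}
\begin{proof}
Let $N$ be large, and suppose that the tester makes $c\le N^{1/3}/100$ calls. Let $\D$ be uniform on a uniformly random set $S$ of fixed size, either $K$ or $3K$. In the second case $\TV(\D,\Pi)\ge2/3$.

Call a point \emph{seen} once it has been sampled or named in a query. An \emph{ideal} oracle, which does not depend on $S$, answers a sample request with a uniformly random unseen point. It answers a pair query as if the support consisted of the points sampled so far, with equal masses. Call a real oracle call \emph{bad} if it is a sample that repeats an earlier one, or a query that names an unseen point of $S$.

Given a history with no bad call, $S$ consists of the sampled points and a uniformly random set of unseen points of the remaining size. So the next call is bad with probability at most $c/K+6K/(N-2c)$. Conditioned on not being bad, its answer has the ideal distribution. For either size of $S$, the real and ideal transcripts are therefore within total variation distance $c^2/K+6cK/(N-2c)\le1/10$. The acceptance probabilities for the two sizes differ by at most $1/5$, whereas a correct tester needs a gap of $1/3$.
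\end{proof}

\end{document}
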